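# Shallow diffusion networks learn hidden Markov fields up to the uniqueness threshold, and no further

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models built on shallow networks are known to escape the curse of dimensionality when the data split, in an unknown basis, into independent low-dimensional blocks. We ask how much dependence between the blocks they can tolerate. We let the blocks be emitted by an unobserved Markov random field of bounded degree, and show that under a standard mixing condition, denoising score matching over a Barron ball learns to sample from polynomially many examples. The learner knows neither the basis, the graph, nor the emission laws. The result covers hidden Markov chains, and lattice ferromagnets at every temperature above the critical one. It is also sharp. For Ising models of maximum degree $\Delta$ and couplings at most $\beta$ in magnitude, polynomial Barron norm suffices when $(\Delta-1)\tanh\beta<1$. When $(\Delta-1)\tanh\beta>1$, some models in dimension $D$ require norm $\exp(D^{c})$, and if some spins are unobserved, the trained sampler can miss the target almost entirely. These lower bounds use no complexity-theoretic assumption.

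## 1 Introduction

A diffusion model samples accurately once it has learned the scores of the noised data distribution. Its success on high-dimensional data therefore rests on a match between the structure of the data and the functions that a generic network learns cheaply. Boffi, Jacot, Tu and Ziemann (2024) established such a match for networks with one hidden layer. These networks adapt to a hidden subspace, and to hidden independent components, with no change of architecture. The first problem that those authors pose is to widen the range of latent structures for which this holds.

Independence is essential to their argument, because it makes the score a sum of low-index functions at every noise level. Natural signals do not have this property. Neighboring wavelet coefficients of an image, for example, are dependent, and are classically modeled as emissions of a hidden Markov field (Crouse et al., 1998). After such a model is noised, each coordinate of the score generally depends on every block, and evaluating it amounts to Bayesian inference on a graph. Existing analyses carry out this inference with deep networks.

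In this work, we show that one hidden layer is enough, and we locate the point at which it stops being enough. If the hidden field satisfies coupling independence, a mixing condition from the theory of sampling, then the estimator of Boffi et al. has sample complexity polynomial in the ambient dimension, the inverse accuracy, and the inverse stopping time. For bounded-degree Ising models this covers the whole tree uniqueness region. Immediately beyond that region we prove unconditional exponential lower bounds. The phase transition that governs the complexity of approximate counting thus also governs what shallow diffusion networks can learn.

## 2 Related Work

**Shallow score networks.** Boffi et al. (2024) treat subspaces and independent components, building on Barron (1993) and Bach (2017). Cole and Lu (2024) treat tilts of a Gaussian by networks of small path norm. Liu, Yang and Zhu (2026) obtain rates for sufficiently smooth densities in fixed dimension. Dogariu and Bruna (2026) construct measures for which shallow score networks need width $D^{\Omega(\log^2(1/\delta))}$ at accuracy $\delta$. Our lower bound concerns the norm instead. It is exponential in a power of $D$, holds at large error, and meets an upper bound at a threshold.

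**Diffusion models for graphical models.** Mei and Wu (2025) approximate scores of high-temperature models by deep networks that unroll variational inference. Kwon et al. (2025) and Fan et al. (2025) use deep networks for factorizable densities and obtain rates in the sample size governed by the clique size. Kumar and Deb (2026) study categorical fields with discrete diffusions and weight-sharing networks. Gottwald et al. (2025) localize the score of a strongly log-concave field on a known graph of polynomial growth, and their effective dimension is the volume of the localization ball. We allow an unknown basis, any bounded-degree graph, unobserved sites, and multimodal or singular emissions, all with one hidden layer.

**Counting and zeros of partition functions.** The uniqueness threshold separates tractable from NP-hard approximate counting for antiferromagnetic two-spin systems (see Weitz, 2006; Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016). We borrow several tools from this area. Coupling independence and its recursive proof come from Chen and Zhang (2023). That it implies zero-freeness was shown by Shao and Shi (2026), who also report independent work by Liu, Wang, Yin, Yoshida, Yu and Zhang; see also Chen et al. (2024). We include a proof of the uniform version that we need. We then use the interpolation method of Barvinok (2016) with the connectivity observation of Patel and Regts (2017). Bresler et al. (2019) earlier used zero-freeness to learn latent ferromagnets. Our lower bound uses Sly's gadget in the form given by Cai et al. (2016). It also draws on two known ideas: hidden sites can simulate circuits (Bogdanov et al., 2008), and bounded independence fools halfspaces (Diakonikolas et al., 2010).

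## 3 Problem Formulation and Main Results

We observe $n$ independent samples from a law $p_0$ on $\mathbb R^D$ and wish to generate new ones.

**Diffusion models.** Let $p_t$ be the law of
$$x_t=m_tx_0+\sigma_t\xi,\qquad m_t=e^{-t},\quad \sigma_t^2=1-e^{-2t},\quad \xi\sim\mathsf N(0,I_D).$$
Fix a grid $T=t_0>\dots>t_N=\zeta$ and score estimates $\hat s_{t_k}$. The exponential integrator starts from $\mathsf N(0,I_D)$. From its current point $\bar y$, it runs $dy=(y+2\hat s_{t_k}(\bar y))\,d\tau+\sqrt2\,dB_\tau$ for time $t_k-t_{k+1}$. We write $\hat p$ for the law of its output and always use the grid of Lemma A.1.

**The Barron space.** With $\tilde x=(x,1)$, let $\|s\|_{\mathcal F_1}$ be the least total variation of a measure $\nu$ on $\mathbb S^{D-1}\times\mathbb S^{D}$ such that
$$s(x)=\int u\,(\theta\cdot\tilde x)_+\,d\nu(u,\theta).$$

**Score function estimation.** The score error and the denoising loss are
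$$\mathcal R_t(s)=\mathbb E\|s(x_t)-\nabla\log p_t(x_t)\|^2,\qquad \mathcal L_t(s)=\mathbb E\|s(x_t)+\xi/\sigma_t\|^2 .$$
At each grid time we minimize the empirical version of $\mathcal L_t$ over a ball:
$$\hat s_t\in\operatorname*{arg\,min}_{\|s\|_{\mathcal F_1}\le R}\hat{\mathcal L}_t(s).\tag{3.1}$$

**Notation.** Total variation distance, written $\mathrm{TV}$, takes values in $[0,1]$. We write $W_1$ for the Wasserstein distance with Hamming cost and $\mathcal P$ for the probability simplex in $\mathbb R^q$. The positive constants $C,c$ may change from line to line. In the upper bounds they depend only on the parameters $(\Delta,b,\chi)$ below.

### 3.1 Learning hidden Markov field structure

Let $G$ be a graph on $K$ sites with maximum degree at most $\Delta$. Draw labels $S\in[q]^K$ from a law $\mu$. Given $S$, draw independent blocks $z_i\sim\pi_{i,S_i}$ in $\mathbb R^{d_i}$, where $0\le d_i\le d$ and $d\ge1$. The observation is
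$$x_0=\sum_{i=1}^KU_iz_i,\qquad U=(U_1,\dots,U_K)\text{ has orthonormal columns.}\tag{3.2}$$
A site with $d_i=0$ emits nothing, and there may be arbitrarily many such sites. Taking $q=1$ gives both models of Boffi et al.

**Assumption 3.1.** There are $B,L\ge1$ such that each mixture $\pi_i=q^{-1}\sum_a\pi_{i,a}$ satisfies $\int\|z\|^4d\pi_i\le B^4$, and each $g_{i,a}=q^{-1}d\pi_{i,a}/d\pi_i$ has an $L$-Lipschitz version $\mathbb R^{d_i}\to[0,1]$.

The emissions need not have densities. For $q=1$ only the moment bound remains.

For $w=(w_1,\dots,w_K)\in\mathcal P^K$, define the tilted law $\mu^w(s)\propto\mu(s)\prod_iw_i(s_i)$. Let $w[v\to a]$ denote $w$ with $w_v$ replaced by the basis vector $e_a$.

**Assumption 3.2.** The law $\mu$ is positive and Markov with respect to $G$. The conditional probability of any label at a site, given all other labels, is at least $b>0$. Moreover $\mu$ is *coupling independent*: for some $\chi\ge1$ and all $w\in\mathcal P^K$, sites $v$ and labels $a,a'$,
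$$W_1\big(\mu^{w[v\to a]},\mu^{w[v\to a']}\big)\le\chi .\tag{3.3}$$

Note that $q\le 1/b$. Put $\Lambda=2dLB$ and $\kappa=C_0\,d\log\Lambda$, where $C_0=C_0(\Delta,b,\chi)$ is sufficiently large.

**Theorem 3.3.** *Let $p_0$ follow (3.2) under Assumptions 3.1 and 3.2. Fix $t>0$, $\varepsilon\in(0,1)$ and*
$$R\ge\Big(\frac{\Lambda D}{\sigma_t\varepsilon}\Big)^{\kappa}.$$
*There is a shallow network $s$ with at most $R$ neurons, $\|s\|_{\mathcal F_1}\le R$, and $\mathcal R_t(s)\le\varepsilon^2$. If $n\ge R^5$, the estimator (3.1) satisfies $\mathbb E\,\mathcal R_t(\hat s_t)\le2\varepsilon^2$.*

**Corollary 3.4.** *In the same setting, fix $\varepsilon,\zeta\in(0,1)$, $R\ge(\Lambda D/(\zeta\varepsilon))^\kappa$ and $n\ge R^5$. The sampler run with (3.1) satisfies*
$$\mathbb E\,\mathrm{KL}(p_\zeta\,\|\,\hat p)\le2\varepsilon^2 .$$

The exponent does not depend on $D$, $K$, or the growth rate of the graph. We have not optimized it, and for independent components with Lipschitz scores the exponent of Boffi et al. is better.

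These results are statistical, but they become algorithmic when $G$ and $U$ are known. The proof then supplies an explicit polynomial-size list of hidden-layer parameters that depends on neither $\mu$ nor the emission laws. Fitting the output weights alone is a convex program of polynomial size with the same guarantee.

**Proposition 3.5.** *Condition (3.3) holds, with $\chi$ independent of $K$, in the following cases.*

1. *$\mu(s)\propto\prod_i\lambda_i(s_i)\prod_{ij\in G}A_{ij}(s_i,s_j)$ with positive factors, every $A=A_{ij}$ satisfies $A(a,c)A(a',c')\le e^{4\beta}A(a,c')A(a',c)$, and $(\Delta-1)\tanh\beta<1$.*
2. *$\mu$ is a ferromagnetic Ising model with arbitrary external fields on a finite subgraph of $\mathbb Z^k$, at inverse temperature $\beta<\beta_c(\mathbb Z^k)$.*

With $\Delta=2$, the first case includes hidden Markov chains of any fixed interaction strength.

### 3.2 A sharp threshold

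Let $\mathcal I(\Delta,\beta)$ be the class of Ising models $\mu(s)\propto\exp(\sum_{ij\in G}J_{ij}s_is_j)$ with maximum degree at most $\Delta$ and $|J_{ij}|\le\beta$. Let $x_0$ list the spins at $D$ observed sites. Assumption 3.1 holds with $d=L=B=1$, and we may take $b=(1+e^{2\Delta\beta})^{-1}$.

**Theorem 3.6.** *Fix $\Delta\ge3$ and $\beta>0$. Constants here depend only on $(\Delta,\beta)$, and in part 3 also on $\zeta$.*

1. *If $(\Delta-1)\tanh\beta<1$, then Theorem 3.3 and Corollary 3.4 hold with one exponent $\kappa$ for every model in $\mathcal I(\Delta,\beta)$ and every set of observed sites.*
2. *If $(\Delta-1)\tanh\beta>1$, then for infinitely many $D$ there is a fully observed model in $\mathcal I(\Delta,\beta)$ on $D$ spins for which every measurable family $(s_t)$ with $\|s_t\|_{\mathcal F_1}\le\exp(D^c)$ has*
$$\int_1^{\log D}\mathcal R_t(s_t)\,dt\ge D^c .$$
3. *If $(\Delta-1)\tanh\beta>1$ and $\zeta\in(0,1)$, then for all large $D$ there is a model in $\mathcal I(\Delta,\beta)$ with $D$ observed and at most $D^C$ unobserved spins with the following property. For all $\varepsilon\in[1/D,1)$, $D^C\le R\le e^{cD}$ and $n\ge R^5$, the sampler of Corollary 3.4 satisfies*
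$$\mathbb E\,\mathrm{TV}(p_\zeta,\hat p)\ge1-2\varepsilon .$$

In part 3, the sampler essentially generates noised independent fair signs, however much data it receives. The cause is not a lack of information. The hard models belong to a class of size $\exp(\mathrm{poly}(D))$, so minimum-distance estimation learns them from polynomially many samples.

### 3.3 Non-orthogonal mixing

Boffi et al. propose whitening for non-orthogonal mixtures and leave the effect of its estimation error open. The error is harmless for polynomial bounds.

**Corollary 3.7.** *Let $x_0=Az$, where $A\in\mathbb R^{D\times D}$ is any invertible matrix, $z=(z_1,\dots,z_K)$ satisfies Assumptions 3.1 and 3.2, and $\mathbb Ezz^{\mathsf T}=I$. Let $\hat\Sigma$ be the second moment matrix of $n$ additional samples, and train on the law $p'_0$ of $\hat\Sigma^{-1/2}x_0$. With $R,n$ as in Corollary 3.4, $\mathbb E\,\mathrm{TV}(p'_\zeta,\hat p)\le2\varepsilon$, where a singular $\hat\Sigma$ counts as error one.*

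## 4 Proof Ideas

Correlation decay alone does not give Theorem 3.3. It localizes each score coordinate to a ball of radius $\log(D/\varepsilon)$. Such a ball can contain polynomially many sites, and generic approximation is exponential in that number.

### 4.1 From inference to sparse polynomials

Let $y_i=U_i^{\mathsf T}x_t$. For a bounded function $\varphi$ on $\mathbb R^{d_i}$, define the one-site posterior mean
$$T_i\varphi(y)=\mathbb E[\varphi(z)\mid m_tz+\sigma_t\xi'=y],\qquad z\sim\pi_i,\quad \xi'\sim\mathsf N(0,I_{d_i}).$$
Set $w_i(a)=T_ig_{i,a}(y_i)$, so that $w\in\mathcal P^K$. Given $S_i=a$, the density of $y_i$ is $w_i(a)$ times a factor that does not depend on $a$. The part of $x_t$ orthogonal to $U$ is independent noise. Bayes' rule therefore gives
$$\mathbb E[\varphi(z_v)\mid x_t]=\sum_aT_v(g_{v,a}\varphi)(y_v)\,Q_{v,a}(w),\tag{4.1}$$
where
$$Z(w)=\sum_s\mu(s)\prod_iw_i(s_i),\qquad Q_{v,a}(w)=\frac{Z(w[v\to a])}{Z(w)} .$$
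All dependence between blocks sits in the rational functions $Q_{v,a}$. Coupling independence keeps their poles away from $\mathcal P^K$. Interpolation then approximates them to accuracy $\delta$ by polynomials of degree $O(\log(1/\delta))$. Only connected sets of sites contribute, so these polynomials have just $\mathrm{poly}(1/\delta)$ terms.

### 4.2 Products of logarithmically many factors

Each monomial is a product of $O(\log(1/\delta))$ one-site functions. Approximating every factor to accuracy $\delta$ would have quasi-polynomial total cost. Instead we expand each factor across scales and discard the terms in which many factors are at fine scales, as in the sparse grids of Smolyak (1963). Conditional independence given the labels controls the discarded terms. We also need the cost of each factor to stay bounded as $t\to0$, which is where the Lipschitz assumption enters.

### 4.3 What a shallow network cannot see

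The denoising loss of a shallow network depends only on two-dimensional projections of $p_t$. For a random word from a suitable linear code, all these projections are exponentially close to those of independent signs, although the code has far less entropy. Beyond the uniqueness threshold, an Ising model can enforce the code's parity checks through auxiliary spins. To obtain a fully observed example, we attach a very large ferromagnet to each code bit. There is then a range of noise levels at which the code bits are visible and the auxiliary spins are not.

## 5 Conclusion

Shallow diffusion networks learn far more than sums of independent pieces. They perform approximate inference in any coupling independent hidden field, and for bounded-degree Ising models their worst-case reach ends at the uniqueness threshold. We have not settled the critical case $(\Delta-1)\tanh\beta=1$ or the best exponent $\kappa$. Our hard models use couplings of both signs, so the behavior of low-temperature lattice ferromagnets is also open, as is efficient training when the basis is unknown.

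## A Preliminary results

We drop the subscript from $m_t,\sigma_t$ when $t$ is fixed. Let $\mathcal L_t^{\min}$ be the minimum of $\mathcal L_t$ over all measurable functions. Tweedie's formula gives
$$\nabla\log p_t(x)=\frac{m\,\mathbb E[x_0\mid x_t=x]-x}{\sigma^2},\qquad \mathcal R_t(s)=\mathcal L_t(s)-\mathcal L^{\min}_t .\tag{A.1}$$

**Lemma A.1** (Benton et al., 2024, as stated in Appendix A of Boffi et al., 2024). *Let $\varepsilon,\zeta\in(0,1)$ and $M_2\ge D+\mathbb E\|x_0\|^2$. There is a grid depending only on $(M_2,\varepsilon,\zeta)$, with $T=O(\log(2M_2/\varepsilon))$ and $N=O(M_2\varepsilon^{-2}\log^2(2M_2/(\varepsilon\zeta)))$, such that*
$$\mathrm{KL}(p_\zeta\|\hat p)\le\varepsilon^2+C\sum_k(t_k-t_{k+1})\,\mathcal R_{t_k}(\hat s_{t_k}).$$

Under (3.2), at most $D$ blocks are nonempty, so $\mathbb E\|x_0\|^4\le qB^4D^2$. We take $M_2=2\sqrt q\,B^2D$.

**Lemma A.2.** *For any $p_0$ and $R\ge1$, with $V=D+(\mathbb E\|\tilde x_t\|^4)^{1/2}$,*
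$$\mathbb E\,\mathcal L_t(\hat s_t)\le\inf_{\|s\|_{\mathcal F_1}\le R}\mathcal L_t(s)+\frac{CR^2V}{\sigma\sqrt n}.$$

*Proof.* The part of the loss that depends on $s$ is $\|s\|^2+2\sigma^{-1}s\cdot\xi$. Write $P_n-P$ for empirical minus true expectation. By the integral representation of $s$, the deviation of this part is at most
$$R^2\sup_{\theta,\theta'}\big|(P_n-P)(\theta\cdot\tilde x)_+(\theta'\cdot\tilde x)_+\big|+\frac{2R}\sigma\sup_{u,\theta}\big|(P_n-P)(u\cdot\xi)(\theta\cdot\tilde x)_+\big| ,$$
with parameters in unit balls. Both classes contain zero. Both consist of functions $\|\alpha\|\|\alpha'\|\,\psi(\theta\cdot\alpha/\|\alpha\|,\theta'\cdot\alpha'/\|\alpha'\|)$, where $\alpha,\alpha'\in\{\tilde x,\xi\}$ and $\psi$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. Symmetrization and vector contraction (Maurer, 2016, Corollary 4) reduce each expected supremum to that of a linear class, giving the bound $C(\mathbb E\|\alpha\|^2\|\alpha'\|^2/n)^{1/2}\le CV/\sqrt n$. The excess loss of an empirical minimizer is at most twice the uniform deviation. ∎

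*Proof of Proposition 3.5.* By continuity it suffices to treat positive $w$, which can be absorbed into the external fields.

For case 1, put $\tau=\tanh\beta$ and $W=1/(1-(\Delta-1)\tau)$. We show by induction on $K$, for all fields at once, that the distance in (3.3) is at most $1+\deg(v)\tau W$. This bound is at most $W$ when $\deg(v)\le\Delta-1$.

Conditioning on $S_v=a$ gives a model on $G-v$ in which the field at each neighbor $j$ is multiplied by $A_{vj}(a,\cdot)$. Switch these factors to $A_{vj}(a',\cdot)$ one at a time. Two consecutive laws have the same conditionals given $S_j$, and their likelihood ratio $f$ lies in an interval $[\alpha,\alpha e^{4\beta}]$. By convexity and $\mathbb Ef=1$, their marginals at $j$ are at total variation distance
$$\mathbb E(f-1)_+\le\frac{(1-\alpha)(\alpha e^{4\beta}-1)}{\alpha(e^{4\beta}-1)}\le\tau .$$
Site $j$ has degree at most $\Delta-1$ in $G-v$. Coupling $S_j$ optimally and applying the induction hypothesis costs at most $\tau W$. Sum over the neighbors and add one for $v$ itself.

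For case 2, use the monotone coupling of the laws conditioned on $S_v=\pm1$. They disagree at $j$ with probability $\frac12(\mathbb E[S_j\mid S_v=1]-\mathbb E[S_j\mid S_v=-1])$. Ding, Song and Sun (2023, Theorem 1.1) show that this quantity is largest when all external fields vanish, where it equals $\mathbb E[S_vS_j]$. By Griffiths' inequality, the sum over $j$ is at most the susceptibility of $\mathbb Z^k$. This is finite for $\beta<\beta_c$ (Aizenman et al., 1987). ∎

## B Polynomial approximation of the posterior

**Lemma B.1.** *There is $\eta=\eta(\Delta,b,\chi)>0$ with the following property. If $w^\circ\in\mathcal P^K$, $w\in(\mathbb C^q)^K$ and $\|w_i-w_i^\circ\|_1\le\eta$ for all $i$, then $Z(w)\ne0$ and $|Q_{v,a}(w)|\le3/b$ for all $v,a$.*

*Proof.* Put $r_0=\lceil4\chi\rceil$ and $N=(\Delta+1)^{r_0}$, which bounds the size of a ball of radius $r_0$. Choose $\delta$ and then $\eta$ so that
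$$(1+\delta)^N\le1.1,\qquad b^{-N}\big((1+\eta)^N-1\big)\le\delta/10 .$$
For a pair $(w,w^\circ)$ as in the statement, set $\rho=Z(w)/Z(w^\circ)$. Call site $i$ *pinned* to $c$ if $w_i=w_i^\circ=e_c$. We prove the following by induction on the number of unpinned sites:

(i) $\rho\neq0$.

(ii) Changing the label of one pinned site gives a value $\rho'$ with $|\rho'/\rho-1|\le\delta$.

If all sites are pinned, then $\rho=1$ and both claims hold.

*Proof of (i).* Take an unpinned site $v$. Let $\rho_a$ be the value obtained by pinning it to $a$. Let $Z^*=\sum_aZ(w^\circ[v\to a])$ and $p_a=Z(w^\circ[v\to a])/Z^*\in[b,1]$. Since $Z$ is linear in $w_v$,
$$\Big|\frac{Z(w)}{Z^*\rho_1}\Big|=\Big|\sum_aw_v(a)\,p_a\frac{\rho_a}{\rho_1}\Big|\ge(1-\delta)b-(1+\delta)\eta\ge\frac b2 ,\tag{B.1}$$
where we applied the induction hypothesis to the $\rho_a$.

*Proof of (ii).* Let $v$ be the pinned site whose label changes. Let $(S,S')$ optimally couple the real tilted laws before and after the change. By (3.3), for some $1\le r\le r_0$, the expected number of disagreements on the sphere $\Gamma$ of radius $r$ about $v$ is at most $1/4$. Let $A$ be the closed ball of that radius.

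For $s\in[q]^A$, let $F(s)$ be the value of $\rho$ after pinning $A$ to $s$. By the Markov property, $F(s)$ depends only on $s_\Gamma$. If all of $A$ is already pinned, this gives $\rho'=\rho$. Otherwise the induction hypothesis applies to $F$. Fix any one of its values $F_0$. Changing labels one at a time yields
$$|F(s)/F_0-1|\le0.1,\qquad |F(s)-F(s')|\le1.1\,\delta|F_0|\cdot\#\{i\in\Gamma:s_i\ne s_i'\}.$$

Let $\nu$ be the law of $S_A$ when $\mu$ is tilted by $w^\circ$ outside $A$ only. Then $\nu(s)\ge b^N$ and
$$\rho=\frac{\sum_s\nu(s)F(s)\prod_{i\in A}w_i(s_i)}{\sum_s\nu(s)\prod_{i\in A}w^\circ_i(s_i)} .$$
The denominator is at least $b^N$, and $\sum_s|\prod_Aw_i(s_i)-\prod_Aw_i^\circ(s_i)|\le(1+\eta)^N-1$. Hence $|\rho-\mathbb EF(S_A)|\le0.11\,\delta|F_0|$, and likewise for $\rho'$ and $S'$. It follows that
$$|\rho-\rho'|\le(0.22+1.1/4)\,\delta|F_0|,\qquad|\rho|\ge0.8\,|F_0| .$$
This proves (ii).

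With the induction complete, (B.1) holds at every site $v$. Since $Z(w[v\to a])=Z^*p_a\rho_a$, we obtain $|Q_{v,a}|\le2(1+\delta)/b\le 3/b$. ∎

**Lemma B.2.** *For every $v,a$ and $k\ge1$, there is a real polynomial of degree at most $k$ in the variables $w_i(c)$ that approximates $Q_{v,a}$ on $\mathcal P^K$ within $Ce^{-k/C}$. Its coefficients are bounded by $C^k$. Its monomials belong to a list of size at most $C^k$ that depends only on $G,q,v,k$.*

*Proof.* Use the coordinates $\bar w=(w_i(c))_{i,\,c\ge2}$, with $w_i(1)=1-\sum_{c\ge2}w_i(c)$. At $\bar w=0$ all sites are pinned to label 1. Expand $Q_{v,a}=\sum_\alpha c_\alpha\bar w^\alpha$ at this point. Lemma B.1 and Cauchy's estimate on the polydisc of radius $\eta/(2q)$ give
$$|c_\alpha|\le(3/b)(2q/\eta)^{|\alpha|}.$$

Let $I$ consist of $v$ and the sites occurring in $\alpha$. Let $I_0$ be the component of $v$ in the subgraph induced by $I$. To compute $c_\alpha$ we may set $\bar w_i=0$ outside $I$, which pins the outer boundary of $I_0$. The Markov property then factors $Z$ into a function of $w_{I_0}$ and a function of $w_{I\setminus I_0}$. The second factor cancels in $Q_{v,a}$. Thus $c_\alpha=0$ unless $I$ is connected.

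A connected set of at most $k+1$ sites containing $v$ is the range of a lazy walk of length $2k$ from $v$. So at most $(\Delta+1)^{2k}2^{k+q(k+1)}\le C^k$ monomials of degree at most $k$ can occur.

The Taylor series need not converge on $\mathcal P^K$, so we use Barvinok's change of variable. Fix a point of $\mathcal P^K$ and put $f(\theta)=Q_{v,a}(\theta\bar w)$. By Lemma B.1, $f$ is holomorphic and bounded by $3/b$ within distance $\eta/2$ of $[0,1]$. Set
$$h=\eta/6,\quad\gamma=1-e^{-1/h},\quad\phi(u)=-h\log(1-\gamma u),\quad r_1=(1-e^{-1-1/h})/\gamma>1 .$$
Then $\phi(0)=0$ and $\phi(1)=1$. For $|u|\le r_1$ we have $\operatorname{Re}\phi\in[-h,1+h]$ and $|\operatorname{Im}\phi|\le\pi h/2$. Hence $f\circ\phi$ is holomorphic and bounded by $3/b$ on this disc. Its Taylor polynomial of degree $k$, evaluated at $1$, approximates $f(1)$ within $3r_1^{-k}/(b(r_1-1))$.

That value equals $\sum_{|\alpha|\le k}\lambda_{|\alpha|}c_\alpha\bar w^\alpha$, where $\lambda_j$ is the sum of the Taylor coefficients of $\phi^j$ up to degree $k$. The coefficients of $\phi$ are nonnegative, so $\lambda_j\in[0,1]$. ∎

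## C $\mathcal F_1$ approximation of products

A real trigonometric polynomial $\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}$ has *size* $H\ge2$ if $|\Omega|$, $\max\|\omega\|$ and $\sum|c_\omega|$ are all at most $H$. Sizes add under sums, multiply under products, and are preserved by composition with $U_i^{\mathsf T}$. Every frequency set constructed below is independent of $\mu$ and of the emission laws.

Write $\|\cdot\|_i$ for the $L_2$ norm under the law of $y=mz+\sigma\xi'$ with $z\sim\pi_i$. Since $\pi_{i,a}\le q\pi_i$, the $L_2$ norm under the law of $y_i$ given $S_i=a$ is at most $\sqrt q\,\|\cdot\|_i$. Functions at sites with $d_i=0$ are constants and need no approximation.

**Lemma C.1.** *Let $|\varphi|\le1$ and $\delta\in(0,1]$. There is $F$ with $|F|\le1$, $\|T_i\varphi-F\|_i\le\delta$ and $\mathrm{Lip}(F)\le(\Lambda/(\sigma\delta))^C$. If $\varphi$ is $L$-Lipschitz, the last bound improves to $(\Lambda/\delta)^C$, uniformly in $t$.*

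*Proof.* Write $T_i\varphi=p^\varphi/p$, where $p$ is the density of $y$ and $p^\varphi$ is the same Gaussian mixture weighted by $\varphi$. For $r\ge1$, let $\varrho=(2\pi\sigma^2)^{-d_i/2}e^{-r^2/2}$ and $F=p^\varphi/(p+\varrho)$. The inequality $ue^{-u^2/2}\le re^{-u^2/2}+re^{-r^2/2}$ for $u\ge0$ gives
$$\|\nabla p\|,\ \|\nabla p^\varphi\|\le(r/\sigma)(p+\varrho).$$
So $\mathrm{Lip}(F)\le2r/\sigma$. For $M\ge1$,
$$\|T_i\varphi-F\|_i^2\le\int\frac{p\varrho}{p+\varrho}\le\mathbb P(\|y\|>M)+\varrho(2M)^{d_i}\le\frac{B^2+d}{M^2}+\Big(\frac M\sigma\Big)^de^{-r^2/2}.$$
Take $M^2=2(B^2+d)/\delta^2$ and $r^2=2d\log(M/\sigma)+2\log(2/\delta^2)$.

If $\varphi$ is $L$-Lipschitz, Jensen's inequality and $1-m\le\sigma$ give
$$\|T_i\varphi-\varphi\|_i\le L(\mathbb E\|z-y\|^2)^{1/2}\le L\sigma(B+\sqrt d).$$
If the right side is at most $\delta$, take $F=\varphi$. Otherwise $1/\sigma\le\Lambda/\delta$, and the first bound suffices. ∎

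**Lemma C.2.** *Let $|F|\le1$ and $\mathrm{Lip}(F)\le L'$ on $\mathbb R^{d_i}$, with $L'\ge1$, and let $\delta\in(0,1]$. There is a trigonometric polynomial $f$ of size $(\Lambda L'/\delta)^{Cd}$ with $|f|\le1$ and $\|F-f\|_i\le\delta$.*

*Proof.* Extend the restriction of $F$ to $[-M,M]^{d_i}$ by reflections to a $4M$-periodic function with the same bounds. Convolve it with the product Fejér kernel of order $N$. This kernel is a probability density with second moment at most $4M^2/N$ in each coordinate, so the error on the cube is at most $2L'M\sqrt{d/N}$. The complement of the cube contributes at most $2\sqrt{B^2+d}/M$. The result has $(2N+1)^{d_i}$ coefficients, each bounded by one. Choose $M$ and then $N$ so that both errors are at most $\delta/2$. ∎

**Lemma C.3.** *Let $k\ge1$ and $\delta\in(0,1)$. Every monomial of degree at most $k$ in the functions $w_i(c)=T_ig_{i,c}(U_i^{\mathsf T}x)$ is within $\delta$ in $L_2(p_t)$ of a trigonometric polynomial of size $(\Lambda^k/\delta)^{Cd}$.*

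*Proof.* Group the monomial by sites as $\prod_{i\in I}f_i(y_i)$, where $f_i$ has degree $k_i\ge1$ and $\sum k_i\le k$. Fix $j\ge1$. Apply the uniform bound of Lemma C.1 to each factor of $f_i$ with accuracy $2^{-j-1}/(k_i\sqrt q)$. Multiply the resulting Lipschitz functions and apply Lemma C.2 once to the product. This gives $f_i^{(j)}$ of size $(\Lambda k_i2^j)^{Cd}$ with
$$|f_i^{(j)}|\le1,\qquad \sqrt q\,\|f_i-f_i^{(j)}\|_i\le2^{-j}.$$

Set $f_i^{(0)}=0$ and $\partial_i^{(j)}=f_i^{(j+1)}-f_i^{(j)}$ for $j\ge0$. Given any label $S_i$, the conditional $L_2$ norm of $\partial_i^{(j)}$ is at most $2^{1-j}$. The $y_i$ are independent given $S$. Hence, for a multi-index $\mathbf j=(j_i)_{i\in I}$,
$$\Big\|\prod_{i\in I}\partial_i^{(j_i)}\Big\|_{L_2(p_t)}\le2^{|I|-|\mathbf j|}.$$
The sum of these products over all $\mathbf j$ therefore converges absolutely, and its value is the monomial. Dropping the terms with $|\mathbf j|>J$ costs at most
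$$2^{-J/2}\Big(2\sum_{j\ge0}2^{-j/2}\Big)^{|I|}\le7^k2^{-J/2}.$$
At most $2^{J+k}$ terms remain. Since $\prod k_i\le2^k$, each has size at most $((2\Lambda)^k2^J)^{Cd}$. Take $J=\lceil2\log_2(7^k/\delta)\rceil$. ∎

**Lemma C.4.** *Suppose $\mathbb E\|x_t\|^2\le M_2$ with $M_2\ge1$, and let $\delta\in(0,1)$. A trigonometric polynomial of size $H$ is within $\delta$ in $L_2(p_t)$ of a scalar shallow network with width and norm at most $(HM_2/\delta)^C$. The hidden-layer parameters do not depend on the coefficients $c_\omega$.*

*Proof.* Write the polynomial as $\sum_\omega|c_\omega|\cos(\|\omega\|\,e_\omega\cdot x+\vartheta_\omega)$ with unit vectors $e_\omega$. Replace each cosine, as a function of $e_\omega\cdot x$, by its piecewise linear interpolant on a grid of mesh $h$ in $[-M,M]$, extended by constants. This uses $O(M/h)$ neurons, each of norm at most $2H(1+M)$. The total error is at most $H(Hh+2\sqrt{M_2}/M)$. Choose $h$ and $M$ to make this at most $\delta$. ∎

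## D Analysis of hidden Markov fields (Sections 3.1 and 3.3)

*Proof of Theorem 3.3.* Put $\delta_0=\sigma^2\varepsilon/\sqrt D$. We approximate each coordinate $\mathbb E[z_{v,l}\mid x_t]$, of which there are at most $D$, within $\delta_0$.

Let $M=3\sqrt qB^2/\delta_0$ and $\varphi(z)=z_l\mathbf 1\{|z_l|\le M\}/M$. By the fourth moment bound, replacing $z_{v,l}$ by $M\varphi(z_v)$ costs at most $\delta_0/3$.

Put $\delta_1=b\delta_0/(12qM)$ and consider the two factors in (4.1). By Lemmas C.1 and C.2, $T_v(g_{v,a}\varphi)$ is within $\delta_1$ in $L_2(p_t)$ of a trigonometric polynomial that is bounded by one and has size $(\Lambda/(\sigma\delta_1))^{Cd}$.

For the other factor, apply Lemma B.2 with $k=O(\log(1/\delta_1))$ chosen to give error $\delta_1/2$. Then apply Lemma C.3 to each monomial with accuracy $\delta_1C^{-2k}/2$. This approximates $Q_{v,a}(w)$ within $\delta_1$ by a trigonometric polynomial of size $\delta_1^{-Cd\log\Lambda}$.

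Since $|Q_{v,a}|\le3/b$, substituting both approximations into (4.1) and multiplying by $M$ costs at most $4qM\delta_1/b=\delta_0/3$. Lemma C.4 converts the result into a network $f_{v,l}$ at a further cost of $\delta_0/3$. Define
$$s(x)=\sigma^{-2}\Big(m\sum_{v,l}U_ve_l\,f_{v,l}(x)-x\Big).$$
The linear term uses $2D$ neurons. By (A.1), $\mathcal R_t(s)\le D\delta_0^2/\sigma^4=\varepsilon^2$. Because $1/\delta_1\le(\Lambda D/(\sigma\varepsilon))^C$, the width and norm of $s$ are at most $(\Lambda D/(\sigma\varepsilon))^{Cd\log\Lambda}\le R$.

In Lemma A.2 we have $V\le CB^2D$. For $n\ge R^5$ the estimation error is at most $CB^2D/(\sigma\sqrt R)$, which is at most $\varepsilon^2$ for large $C_0$. ∎

*Proof of Corollary 3.4.* On the grid, $\sigma_t^2\ge\zeta/2$. Apply Theorem 3.3 at each grid time with accuracy $\varepsilon/\sqrt{CT}$, and then Lemma A.1. The change of accuracy is absorbed by enlarging $C_0$. ∎

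*Proof of Corollary 3.7.* Write $\hat\Sigma=A\hat CA^{\mathsf T}$, where $\hat C$ is the empirical second moment of $z$. Then $\mathbb E\|\hat C-I\|_F^2\le qB^4D^2/n$. The event $\|\hat C-I\|_F>1/2$ has probability at most $\varepsilon/2$, and we work on its complement. There $\gamma:=\|\hat C^{-1/2}-I\|\le2\|\hat C-I\|_F\le1$.

The matrix $O=\hat\Sigma^{-1/2}A\hat C^{1/2}$ is orthogonal, and the whitened sample is $O\hat C^{-1/2}z$. Couple it with $Oz$, whose law $p_0''$ follows (3.2). The two samples are at root mean square distance at most $\gamma\sqrt D$.

A function in the Barron ball is $R$-Lipschitz and bounded by $R\|\tilde x\|$. So its losses under $p_0'$ and $p_0''$ differ by at most $CR^2D\gamma/\sigma_t$. In expectation this is at most $CD$ times the estimation error in the proof of Theorem 3.3. The proof of Corollary 3.4 thus applies with target $p''_0$, and Pinsker's inequality bounds the expected value of $\mathrm{TV}(p''_\zeta,\hat p)$ by $\varepsilon$. Finally $\mathrm{TV}(p'_\zeta,p''_\zeta)\le\gamma\sqrt D/\sigma_\zeta$, whose expectation is at most $\varepsilon/2$. ∎

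## E Analysis of the threshold (Section 3.2)

Part 1 of Theorem 3.6 follows from Proposition 3.5. From now on assume $(\Delta-1)\tanh\beta>1$. Lowering $\beta$ slightly, we may take $e^{-2\beta}$ rational. A *terminal* is a designated vertex of degree at most $\Delta-1$.

### E.1 The hard models

**Lemma E.1** (Cai et al., 2016, Definitions 6 and 7 and Lemma 9). *There is $r\in(0,1)$ with the following property. For all $N\ge1$ and $\eta\in(0,1)$, some model in $\mathcal I(\Delta,\beta)$ with $\mathrm{poly}(N/\eta)$ spins has $N$ terminals whose joint law is pointwise within a factor $e^{\pm\eta}$ of*
$$\tau\mapsto\frac12\sum_{Y=\pm1}\prod_{j=1}^N\frac{1+rY\tau_j}2 .$$

This is their result for the antiferromagnetic Ising model without a field, restricted to the positive terminals. They allow two fixed success probabilities $q^-<q^+$ for the two phases. Spin-flip symmetry forces $q^++q^-=1$, as one sees by letting $\eta\to0$, and then $r=q^+-q^-$.

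We identify binary words with sign vectors.

**Lemma E.2.** *Let $\mathcal C\subset\{\pm1\}^\ell$ be a linear code with $-\mathcal C=\mathcal C$, and let $\eta\in(0,1)$. Draw $Y$ uniformly from $\mathcal C$, and then draw independent signs $\tau_j$ with means $rY_j$. Some model in $\mathcal I(\Delta,\beta)$ with $n_0\le\mathrm{poly}(\ell/\eta)$ spins has $\ell$ terminals whose joint law is at least $(1-\eta)\,\mathrm{Law}(\tau)$ pointwise.*

*Proof.* Describe $\mathcal C$ by at most $\ell$ parity checks $A\subset[\ell]$. Introduce signs $Y_0,Y_1,\dots,Y_\ell$ and slack signs $Y_{A,l}$ for $1\le l\le\log_2\ell$. Let $n_Y$ be their total number, and put
$$\mathcal E(Y)=\sum_A\Big(\sum_{j\in A}(Y_0-Y_j)-\sum_l2^l(Y_0-Y_{A,l})\Big)^2 .$$
This nonnegative integer vanishes exactly when $(Y_0Y_j)_j\in\mathcal C$ and the slack signs encode, in binary, the even number of disagreements with $Y_0$ in each check. So the uniform law on its zero set projects to the uniform law on $\mathcal C$. Expanding gives $\mathcal E(Y)=\text{const}+\sum_{u<v}a_{uv}Y_uY_v$ with integers $|a_{uv}|\le\mathrm{poly}(\ell)$.

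Take one gadget from Lemma E.1 for each sign, with accuracy $\eta/(4n_Y)$. Join gadgets $u$ and $v$ by $M|a_{uv}|$ edges of coupling $-\beta\operatorname{sign}(a_{uv})$, using each terminal at most once. Keep one spare terminal in each of the gadgets $1,\dots,\ell$.

Replacing every gadget's terminal law by the mixture in Lemma E.1 changes the joint terminal law by a factor within $e^{\pm\eta/2}$. After this replacement, summing over the endpoints of a joining edge gives a factor proportional to $1-\operatorname{sign}(a_{uv})\,r^2\tanh\beta\;Y_uY_v$. Thus $Y$ has law proportional to $e^{-MJ_0\mathcal E(Y)}$, where $\tanh J_0=r^2\tanh\beta$. Given $Y$, the spare terminals are independent with means $rY_j$. The choice $M=\lceil(n_Y+\log(2/\eta))/J_0\rceil$ makes $\mathbb P(\mathcal E\ne0)\le\eta/2$. Finally $(1-\eta/2)e^{-\eta/2}\ge1-\eta$. ∎

**Lemma E.3.** *There is $c_0>0$ such that, for $h=1$ and for all large even $h$, some ferromagnet $\mu_h\in\mathcal I(\Delta,\beta)$ on $h$ spins has a terminal $o$ with $\mathbb E[S_o\bar S]\ge c_0$, where $\bar S$ is the average spin.*

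*Proof.* For $h=1$, use a single spin. For large $h$, bond percolation with parameter $\tanh\beta>1/(\Delta-1)$ on a random $\Delta$-regular graph has a component of linear size with high probability (Goerdt, 2001). So there are a graph and a vertex $o$ whose expected cluster size is at least $ch$. A simple path from $o$ uses only one edge at $o$. Keeping the best such edge and deleting the others leaves an expected cluster size of at least $ch/\Delta$.

Give all remaining edges coupling $\beta$. Ising correlations equal connection probabilities in the random-cluster model, which dominates percolation with parameter $\tanh\beta$ (Grimmett, 2006, Theorems 1.16 and 3.21). The claim follows. ∎

Put $c_1=c_0r\tanh\beta$ and $\gamma=c_1^2/120$. For large $\ell$, choose $\ell$ vectors in $\mathbb F_2^{\lfloor\gamma\ell\rfloor-1}$ greedily so that any $k$ of them are linearly independent. This is possible for some even $k\ge c\ell$, since it only requires $\sum_{j<k}\binom\ell j<2^{\lfloor\gamma\ell\rfloor-1}$. Use them as the columns of a generator matrix and append the all-ones row. The resulting code $\mathcal C$ satisfies $-\mathcal C=\mathcal C$ and $|\mathcal C|\le e^{\gamma\ell}$. Any $k$ coordinates of a uniform codeword are independent fair signs.

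Apply Lemma E.2 to $\mathcal C$. Join each of the $\ell$ terminals, by an edge of coupling $\beta$, to the vertex $o$ of its own copy of $\mu_h$. By spin-flip symmetry this does not change the law of the original $n_0$ spins, which we call *auxiliary*. Let $p$ be the law of the other $\ell h$ spins. Then
$$p\ge(1-\eta)\,p^*,\tag{E.1}$$
where $p^*$ draws $Y$ uniformly from $\mathcal C$ and then draws independent blocks from
$$(1+r\tanh\beta\;Y_jS_o)\,\mu_h(S),\qquad j=1,\dots,\ell.$$
Let $p^\circ=\mu_h^{\otimes\ell}$, which is the same construction with $Y$ uniform on $\{\pm1\}^\ell$. We mark losses and errors under $p^*$ and $p^\circ$ by the same superscripts. Since the loss is nonnegative, (E.1) gives $\mathcal L_t\ge(1-\eta)\mathcal L_t^*$ for the loss under $p$.

### E.2 The loss does not see the code

**Lemma E.4.** *If $m_t^2h\le1$, $R\ge1$ and $\|s\|_{\mathcal F_1}\le R$ on $\mathbb R^{\ell h}$, then*
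$$|\mathcal L^*_t(s)-\mathcal L_t^\circ(s)|\le CR^2\ell^2\sigma^{-2}e^{-\sigma^2k/60}.$$

*Proof.* Let $P$ be a $2\times\ell h$ matrix with orthonormal rows. The characteristic function of $Px_t$ at $\omega$ is $e^{-\sigma^2\|\omega\|^2/2}\,\mathbb Ee^{iW}$, where $W=m\,\omega\cdot Px_0$.

The variable $W$ is a sum of one term from each block. These terms are symmetric, and because $m^2h\le1$, the squares of their sup norms sum to at most $\|\omega\|^2$. They are independent under $p^\circ$, and $k$-wise independent with the same marginals under $p^*$. So the first $k$ moments of $W$ agree under the two laws, and comparison with Gaussian moments gives $\mathbb EW^k\le(k-1)!!\,\|\omega\|^k$. By Taylor's theorem,
$$|\mathbb E^*e^{iW}-\mathbb E^\circ e^{iW}|\le2\,\mathbb EW^k/k!\le2\big(e\|\omega\|^2/k\big)^{k/2}.$$

Use this bound when $\|\omega\|^2\le k/e^2$ and the trivial bound $2$ otherwise. The two characteristic functions then differ by at most $2e^{-\sigma^2k/30}e^{-\sigma^2\|\omega\|^2/4}$. By Fourier inversion, the two densities of $Px_t$ differ by at most $\sigma^{-2}e^{-\sigma^2k/30}$. Since $\|mx_0\|\le\sqrt\ell$, each has mass at most $e^{-\ell/2}$ outside the disc of radius $2\sqrt\ell$. Their $L_1$ distance is therefore at most $\upsilon:=C\ell\sigma^{-2}e^{-\sigma^2k/30}$.

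Now expand the loss in neurons. A product $(\theta\cdot\tilde x)_+(\theta'\cdot\tilde x)_+$ is a function of some $Px$ and is bounded by $1+\|Px\|^2$. By Cauchy–Schwarz its two expectations differ by at most $C\ell\sqrt\upsilon$. For $\theta=(v,\theta_0)$, Gaussian integration by parts gives
$$\sigma^{-1}\mathbb E[(u\cdot\xi)(v\cdot x_t+\theta_0)_+]=(u\cdot v)\,\mathbb P(v\cdot x_t+\theta_0>0),$$
whose two values differ by at most $\upsilon$. The losses thus differ by at most $CR^2\ell\sqrt\upsilon+2R\upsilon$. ∎

### E.3 Proof of Theorem 3.6, part 2

Take $\eta=1/\ell$ and the least even $h\ge2n_0^2\ell^2$. Observe all $D=\ell h+n_0\le\ell^C$ spins. Put $t_-=\frac12\log h$. For $t\ge t_-$ we have $m^2h\le1$ and $\sigma^2\ge1/2$.

Let $e(t)$ and $e^\circ(t)$ be the minimal denoising losses for $p$ and $p^\circ$ over all measurable functions on $\mathbb R^{\ell h}$. The predictor $-x/\sigma^2$ shows that $e^\circ(t)\le4\ell$.

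*Removing the auxiliary spins.* Let $s$ be a network on $\mathbb R^D$ of norm at most $R=e^{c\ell}$. Let $s'$ and $\xi'$ be the non-auxiliary coordinates of $s$ and $\xi$. Observing more coordinates can only lower the optimal loss, so
$$\mathcal R_t(s)\ge\mathbb E\|s'(x_t)+\xi'/\sigma\|^2-e(t).$$

Given $x_0$ and $\xi'$, the auxiliary coordinates of $x_t$ are independent with laws $\mathsf N(\pm m,\sigma^2)$. The pointwise minimum of their $2^{n_0}$ possible joint densities has mass at least $1-n_0m/\sigma\ge1-\eta$. Normalize this minimum to a probability measure $\nu$, and set $\bar s=\int s'(\cdot,y)\,d\nu(y)$. By Jensen's inequality and (E.1),
$$\mathbb E\|s'(x_t)+\xi'/\sigma\|^2\ge(1-\eta)^2\mathcal L_t^*(\bar s).$$

Fixing the auxiliary input $y$ only shifts biases, so $\|\bar s\|_{\mathcal F_1}\le R\int(1+\|y\|)\,d\nu\le3\sqrt{n_0}\,R$. For small $c$ and large $\ell$, Lemma E.4 gives $\mathcal L^*_t(\bar s)\ge\mathcal L^\circ_t(\bar s)-1\ge e^\circ(t)-1$. Therefore
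$$\mathcal R_t(s)\ge e^\circ(t)-e(t)-9\qquad(t\ge t_-).\tag{E.2}$$

*The information gap.* Let $J(t),J^*(t),J^\circ(t)$ be the mutual information $I(x_0;x_t)$ under $p,p^*,p^\circ$. The identity of Guo et al. (2005) reads $J'=-e$ and $(J^\circ)'=-e^\circ$ in our parametrization. For any law on $\{\pm1\}^{\ell h}$ and $t\ge t_-$, this information is at most $m^2\ell h/(2\sigma^2)\le\ell e^{-2(t-t_-)}$.

At time $t_-$, let $W$ be the sum of the coordinates of the first block of $x_t$, divided by $\sqrt h$. Then $W$ is $\bar S$ plus Gaussian noise of variance $\sigma^2$, so $\mathbb E[Y_1W]\ge c_1$ and $\mathbb EW^2\le2$. Pinsker's inequality and Cauchy–Schwarz give
$$I(Y_1;W)\ge\tfrac12\mathbb E\big[\mathbb E[Y_1\mid W]^2\big]\ge c_1^2/4 .$$

In the decomposition $I(x_0;x_t)=I(Y;x_t)+I(x_0;x_t\mid Y)$, the last term is a sum over blocks and is the same under $p^*$ and $p^\circ$. The first term is at least $c_1^2\ell/4$ under $p^\circ$, and at most $\log|\mathcal C|\le\gamma\ell$ under $p^*$. By (E.1), $p$ is a mixture that gives weight $1-\eta$ to $p^*$. Conditioning on the mixture component yields $J(t_-)\le J^*(t_-)+\log2+\eta\ell$. Hence
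$$J^\circ(t_-)-J(t_-)\ge c_1^2\ell/5-2 .$$

Choose $t_+=t_-+\frac12\log(10/c_1^2)$, so that $J^\circ(t_+)\le c_1^2\ell/10$. Integrating (E.2) gives
$$\int_{t_-}^{t_+}\mathcal R_t(s_t)\,dt\ge J^\circ(t_-)-J^\circ(t_+)-J(t_-)-C\ge c_1^2\ell/10-C .$$
For large $\ell$ we have $[t_-,t_+]\subset[1,\log D]$ and $\ell\ge D^{1/C}$, which proves the claim. ∎

### E.4 Proof of Theorem 3.6, part 3

Take $h=1$ and $\ell=D$, and leave the auxiliary spins unobserved. The data law is $p$, and $p^\circ$ is uniform on $\{\pm1\}^D$. By Theorem 3.3 with $q=1$, for every $t\ge\zeta$ there is $s_t^\circ$ with $\|s_t^\circ\|_{\mathcal F_1}\le D^{C_1}$ and $\mathcal R^\circ_t(s_t^\circ)\le D^{-3}$. The loss of $s_t^\circ$ under any law on $\{\pm1\}^D$ is at most $CD^{2C_1+1}$. Choose $\eta=D^{-2C_1-4}$.

Let $D^C\le R\le e^{cD}$ and $n\ge R^5$, with $C$ large and $c$ small. The errors in Lemmas A.2 and E.4 are then at most $D^{-3}$ for all $t\ge\zeta$. Combining these lemmas with (E.1),
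$$(1-\eta)\big(\mathbb E\mathcal L^\circ_t(\hat s_t)-D^{-3}\big)\le\mathbb E\mathcal L_t(\hat s_t)\le\mathcal L_t(s_t^\circ)+D^{-3}\le\mathcal L_t^\circ(s_t^\circ)+CD^{-3}.$$
The minimal loss under $p^\circ$ is at most $CD$, so $\mathbb E\mathcal R^\circ_t(\hat s_t)\le CD^{-3}$. The estimator trained on $p$ has thus learned the score of $p^\circ$. Lemma A.1 applied to $p^\circ$ gives $\mathbb E\,\mathrm{KL}(p^\circ_\zeta\|\hat p)\le2\varepsilon^2$, and hence $\mathbb E\,\mathrm{TV}(p_\zeta^\circ,\hat p)\le\varepsilon$.

It remains to separate $p_\zeta$ from $p^\circ_\zeta$. Consider the event
$$\mathcal A=\Big\{x:\max_{y\in\mathcal C}\,y\cdot x\ge c_1m_\zeta D/2\Big\}.$$
Under $p_\zeta^\circ$ the coordinates are independent, centered and $1$-sub-Gaussian. Since $m_\zeta^2\ge e^{-2}$, a union bound gives
$$p^\circ_\zeta(\mathcal A)\le e^{\gamma D-c_1^2D/60}=e^{-\gamma D}.$$
Under $p^*_\zeta$, given the codeword $Y$, the sum $Y\cdot x$ has mean at least $c_1m_\zeta D$ and independent $1$-sub-Gaussian terms. So $p^*_\zeta(\mathcal A)\ge1-e^{-\gamma D}$. By (E.1),
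$$\mathrm{TV}(p_\zeta,p^\circ_\zeta)\ge1-\eta-2e^{-\gamma D}\ge1-\varepsilon$$
for large $D$. The triangle inequality completes the proof. ∎
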